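\documentclass{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sd}{\operatorname{sd}}

\title[A Lavrentiev gap in backward reachability]{A Lavrentiev Gap in the Backward Reachability Approach to State-Constrained Control of Jump Diffusion Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 93E20; Secondary: 60G51, 60H30.}
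\keywords{State constraints, stochastic target problems, Lavrentiev phenomenon, level-set method, L\'evy measure.}

\begin{document}

\begin{abstract}
The backward reachability approach expresses the value $V$ of a state-constrained control problem through two additional controls, which are only square integrable. We ask how far these controls can be restricted when the data are bounded and Lipschitz. For a planar linear system with jumps of finite variation, we show that controls in $L^q$ give $V$ if the square root of the tail of the L\'evy measure is in $L^q$, and give the largest possible cost otherwise. Hence no superquadratic moment can be imposed in general. We also prove that there is no gap for $q<2+2\vartheta/p$ if an optimal control exists, the noise has index $p$, and the auxiliary value function grows at least like $(V-b)^{1+1/\vartheta}$. This exponent is sharp for $p<2$, and for Brownian noise when $\vartheta\le1$. Finally, we bound the additional controls by $M$ and replace the zero-level set by a sublevel set. For every L\'evy measure, we determine exactly which levels make this procedure converge for all such problems.
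\end{abstract}

\maketitle

\section{Introduction}\label{S1}

Consider a Brownian motion $B$, an independent compensated Poisson random measure $\tilde N$ with L\'evy measure $\pi$, and the controlled system
\begin{equation}\label{sde}
\dd x_s=f(s,x_s,u_s)\dd s+\sigma(s,x_s,u_s)\dd B_s+\int_E\chi(s,x_{s-},u_s,e)\tilde N(\mathrm{d}e,\mathrm{d}s),
\end{equation}
with $x_t=a$. A control $u$ is \emph{feasible} if $x_s$ stays in a given closed set $\Gamma$ for all $s\in[t,T]$, almost surely. The state-constrained value function is
\begin{equation}\label{V}
V(t,a):=\inf_{u\text{ feasible}}\E[\tilde J(u)],\qquad
\tilde J(u):=\int_t^Tl(s,x_s,u_s)\dd s+m(x_T).
\end{equation}

Moon \cite{Moon} studies \eqref{V} by adding a pair of square integrable controls $\gamma=(\alpha,\beta)$ and the martingale
\begin{equation}\label{Y}
Y_s=b+I_s(\gamma),\qquad I_s(\gamma):=\int_t^s\alpha^\top\dd B+\int_t^s\!\!\int_E\beta\dd\tilde N .
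\end{equation}
For $q\in[2,\infty]$, put
\begin{equation}\label{Vq}
V_q(t,a):=\inf\{b\ge0\mid Y_T\ge\tilde J(u)\text{ a.s. for some feasible $u$ and }\gamma\in L^q\}.
\end{equation}
The representation of $V$ by a backward reachable set \cite[Theorem 3.1]{Moon} is the identity $V=V_2$. With a penalty $d\ge0$ that vanishes exactly on $\Gamma$, the auxiliary value function is
\begin{equation}\label{W}
W(t,a,b):=\inf_{u,\gamma}\E\Bigl[(\tilde J(u)-Y_T)^++\int_t^Td(x_s)\dd s\Bigr].
\end{equation}
If this infimum is attained, then $V=\inf\{b\ge0\mid W=0\}$ \cite[Theorem 3.2]{Moon}. The unboundedness of $\gamma$ is a main difficulty in the Hamilton--Jacobi--Bellman equation for $W$. It is observed in \cite[Remark 3.1]{Moon} that $\gamma$ may be confined to a ball of $L^2$. We determine how far this observation can be improved. Throughout, the data are bounded and Lipschitz in the state (Assumptions \ref{A1} and \ref{A2}).

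Our first main result is that $L^2$ cannot be improved in general (Theorem \ref{Tjunction}). For a linear time-invariant system in the plane, with $\Gamma$ the union of the axes and any nonzero $\pi$ on $(0,1]$ with finite first moment,
\begin{equation}\label{test}
V_q=V\ \text{ if }\ z\mapsto\pi((z,1])^{1/2}\text{ is in }L^q(0,1),\qquad V_q=1\ \text{ otherwise}.
\end{equation}
This holds on a segment of initial states, along which $V$ takes arbitrarily small values. Every superquadratic moment condition on $\gamma$ fails in this way for some $\pi$. Bounded controls are dense in $L^2$, so this is a gap of the kind found by Lavrentiev \cite{Lav} in the calculus of variations. There is also a purely Brownian problem with $V_q>V$ for every $q>2$.

Our second main result locates the gap (Theorems \ref{Tnogap} and \ref{Tsharp}). Let $\kappa=1$ if a diffusion term is allowed and $\kappa=0$ if not, and put
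\begin{equation}\label{Psi}
\Psi(z):=\frac{\kappa}{z^2}+\int_E\Bigl(1\wedge\frac{(1\wedge|e|)^2}{z^2}\Bigr)\pi(\mathrm{d}e),\qquad
\omega(M):=\inf\{z>0\mid\Psi(z)\le M^2\}.
\end{equation}
We say that the noise has \emph{index} $p\in(0,2]$ if $\Psi(z)\le Cz^{-p}$ on $(0,1]$. If it does, and an optimal control exists, then
\[
W(t,a,b)\ge c\,(V-b)^{1+1/\vartheta}\text{ on }[0,V]
\quad\Longrightarrow\quad V_q=V\text{ for }q<2+\frac{2\vartheta}{p}.
\]
The exponent is sharp for all $p<2$ and $\vartheta>0$, and for Brownian noise when $\vartheta\le1$.

Our third main result concerns the repair of the gap (Theorem \ref{Ttol}). Let $W_M$ be \eqref{W} restricted to $|\gamma|\le M$, and accept $b$ whenever $W_M\le\eta(M)$, where $\eta(M)\to0$. For any given $(\kappa,\pi)$, the infimum of the accepted $b$ converges to $\inf\{b\ge0\mid W=0\}$ for all problems if and only if
\begin{equation}\label{crit}
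\omega(cM)=O(\eta(M))\quad\text{as }M\to\infty,\text{ for every }c>0.
\end{equation}
The critical tolerance is $1/M$ for diffusions and $M^{-2/p}$ for $p$-stable small jumps. Zero tolerance works precisely for pure jump noise of finite activity.

The reachability approach to \eqref{V} is due to Bokanowski, Picarelli and Zidani \cite{BPZ} for diffusions, and rests on an equivalence of Bouchard and Dang \cite{BD}. It was extended to controlled-loss constraints in \cite{BP} and to mean-field problems in \cite{GPW}. Bounded martingale controls have been studied for related Brownian problems. For quantile hedging, convergence is proved in \cite{BCR} and the error is analysed in \cite{BNP}. For an expectation constraint, \cite{BGMP} proves convergence after a small relaxation of the constraint level. That is the closest result we know to the sufficiency of \eqref{crit}. We know of no earlier criterion for $V_q=V$ in \eqref{Vq}, and of no necessary condition on the tolerance. For $p<1$, the tolerance $M^{-2/p}$ cannot be obtained from a uniform error estimate, because $W_M-W$ can be as large as $cM^{-2}$ (Appendix \ref{AppC}).

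Several ideas come from elsewhere. Constraints on a hedging strategy are known to raise superreplication prices, and changes of measure are the usual way to prove it \cite{CK,BCS}. For a fixed payoff, properties of the martingale integrand are obtained by real interpolation in the theory of fractional smoothness \cite{GG}. The function $\Psi$ is Pruitt's function \cite{Pruitt} without its drift term. The example behind \eqref{test} uses the creeping of subordinators with drift \cite[Chapter III]{Bertoin}.

Both positive results follow from one estimate (Proposition \ref{Pkey}). It compares the conditional cost of an arbitrary control with the value function of the problem with penalty $d/\lambda$. That function is $C/\lambda$-Lipschitz, and, once capped, it accounts for a part of $\gamma$ of size $C\Psi(\lambda)^{1/2}$. The energy of the remainder is bounded in terms of the suboptimality of the control. We use no viscosity theory.

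Section \ref{S2} fixes the setting. Section \ref{S3} gives conditions that exclude the gap, and Section \ref{S4} contains the examples. The criterion \eqref{crit} is stated in Section \ref{S5} and proved in Section \ref{S6}. Auxiliary results are collected in three appendices.

\section{Notation and Problem Statement}\label{S2}

\subsection{Notation}
The Brownian motion has dimension $r\ge1$. The Poisson measure $N$ has intensity $\pi(\mathrm{d}e)\dd s$, where $E$ is a Borel subset of a punctured Euclidean space. We put $\rho(e):=1\wedge|e|$ and assume $\int\rho^2\dd\pi<\infty$. The mass $\pi(E)$ may be finite or infinite.

Controls for the initial time $t<T$ are predictable for the augmented filtration $(\F_s)$ generated by the increments of $(B,N)$ after $t$. Access to the earlier noise would change neither $V$ nor $W$, as one sees by conditioning on it. In proofs we take $t=0$.

The control $u$ takes values in a compact set $U$. The control $\gamma$ takes values in the Hilbert space $\R^r\times L^2(\pi)$, with $|\gamma|^2=|\alpha|^2+\int\beta^2\dd\pi$, and $L^q$ refers to $|\gamma|$ under $\mathrm{d}s\otimes\PP$. Every square integrable martingale has the form \eqref{Y} with $\gamma\in L^2$ \cite[Theorem 5.3.5]{App}. The auxiliary state of \cite{Moon} is $Y_s-\int_t^sl$. Constants $C$ may change from line to line.

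\subsection{Problem Statement}
The first assumption collects Assumptions 1--3 of \cite{Moon}.

\begin{assumption}\label{A1}
The functions $f,\sigma,\chi,l,m,d$ are continuous in $(s,x,u)$. They are Lipschitz and of linear growth in $x$, with constant $L$, where $\chi$ is measured in $L^2(\pi)$. Moreover $l,m,d\ge0$ and $\{d=0\}=\Gamma$.
\end{assumption}

\begin{assumption}\label{A2}
We have $|f|,l,m,d\le L$, $|\sigma|\le\kappa L$ and $|\chi|\le L\rho(e)$, where $\kappa\in\{0,1\}$.
\end{assumption}

Both assumptions are in force from now on. They give $0\le\tilde J\le K:=L(T+1)$, which excludes gaps caused merely by an unbounded cost.

The function $\Psi$ is continuous and nonincreasing, and $\Psi(z/2)\le4\Psi(z)$. It is bounded if and only if $\kappa=0$ and $\pi(E)<\infty$. Every noise has index $2$. Also $\omega(M)\to0$, and $\Psi(\omega(M))=M^2$ whenever $\omega(M)>0$.

Write $J(u):=\E[\tilde J(u)]$ and $D(u):=\E\int_t^Td(x_s)\dd s$. For $\lambda>0$, let
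\[
v_\lambda(t,a):=\inf_u\{J(u)+D(u)/\lambda\},\qquad
\underline V(t,a):=\inf\{b\ge0\mid W(t,a,b)=0\},
\]
and put $\Delta(\lambda):=V(t,a)-v_\lambda(t,a)$. We omit $(t,a)$ when it is fixed.

\begin{definition}
The point $(t,a)$ is \emph{regular} if $V=\underline V<\infty$ and a feasible control attains $V$. We say that $W$ has \emph{growth exponent} $\vartheta>0$ at $(t,a)$ if $V<\infty$ and, for some $c>0$,
\[
W(t,a,b)\ge c(V-b)^{1+1/\vartheta},\qquad 0\le b\le V .
\]
\end{definition}

Under the attainment hypothesis of \cite[Theorem 3.2]{Moon}, every point with $V<\infty$ is regular. All the gaps below occur at regular points, where the level-set formula itself is valid.

The next lemma is standard dynamic programming; see Appendix \ref{AppA}.

\begin{lemma}\label{Ldpp}
Let $\lambda\in(0,1]$. Then $v_\lambda(s,\cdot)$ is $C/\lambda$-Lipschitz, with $C=C(L,T)$. For every control $u$, the process
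\begin{equation}\label{Z}
Z_s:=\int_t^s\bigl(l(s',x_{s'},u_{s'})+d(x_{s'})/\lambda\bigr)\dd s'+v_\lambda(s,x_s)
\end{equation}
is a bounded nonnegative submartingale.
\end{lemma}

\section{Integrability of the Additional Controls}\label{S3}

\subsection{Properties of $W$}

\begin{lemma}\label{LW}
\begin{enumerate}
\item[(i)] $W(t,a,b)=\inf_u\{(J(u)-b)^++D(u)\}$.
\item[(ii)] $v_\lambda\uparrow\underline V\le V$ as $\lambda\downarrow0$.
\item[(iii)] If $V<\infty$, then $W$ has growth exponent $\vartheta$ if and only if $\Delta(\lambda)\le C\lambda^\vartheta$ on $(0,1]$ for some $C$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Jensen's inequality gives the lower bound. The integrand of $\tilde J(u)-J(u)$ gives equality for each $u$.

(ii) By (i), $\underline V\le V$, and $W(t,a,b)=0$ implies $v_\lambda\le b$ for all $\lambda$. Suppose $b:=\sup_\lambda v_\lambda<\infty$. A control that is $\lambda$-optimal for $v_\lambda$ has $J\le b+\lambda$ and $D\le\lambda(b+\lambda)$. Hence $W(t,a,b)=0$.

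(iii) Assume the growth bound. If $\delta:=V-J(u)>0$, then
$D(u)\ge W(t,a,J(u))\ge c\delta^{1+1/\vartheta}$. Thus
\[
\Delta(\lambda)\le\sup_{\delta\ge0}\{\delta-c\delta^{1+1/\vartheta}/\lambda\}\le(\lambda/c)^\vartheta .
\]
Conversely, (i) gives $W\ge\lambda(v_\lambda-b)\ge\lambda(V-b-C\lambda^\vartheta)$ for $\lambda\le1$. We may assume $C\ge V$, and we take $\lambda^\vartheta=(V-b)/(2C)$.
\end{proof}

\subsection{A Tail Estimate}
Fix a control $u$ and $\lambda\in(0,1]$. With $Z$ as in \eqref{Z}, let $X_s:=K\wedge\E[Z_T\mid\F_s]$. This is a bounded supermartingale that jumps only when $N$ does. In its Doob--Meyer decomposition
\begin{equation}\label{DM}
X=X_0+I(\gamma)-A,
\end{equation}
the nondecreasing process $A$ is therefore continuous, and $A_T$ and $\gamma$ are square integrable.

\begin{proposition}\label{Pkey}
There is $C_0=C_0(L,T)>0$ such that the integrand in \eqref{DM} satisfies
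\[
\E\int_t^T\Bigl[\bigl(|\gamma_s|-C_0\Psi(\lambda)^{1/2}\bigr)^+\Bigr]^2\dd s
\le2\|Z_T\|_\infty\bigl(J(u)+D(u)/\lambda-v_\lambda\bigr).
\]
\end{proposition}

\begin{proof}
Put $S_s:=\E[Z_T\mid\F_s]-Z_s$. By Lemma \ref{Ldpp}, $S$ is a supermartingale with values in $[0,\|Z_T\|_\infty]$. It has $S_T=0$ and $S_0=J(u)+D(u)/\lambda-v_\lambda$.

Let $h=2^{-n}T$ and $t_i=ih$. Write $\E_i$ and $\sd_i$ for the conditional mean and standard deviation given $\F_{t_i}$, and abbreviate $S_i=S_{t_i}$, and likewise for other processes. Since $S_T=0$,
\begin{equation}\label{varS}
\begin{aligned}
\sum_i\E[\sd_i(S_{i+1})^2]
&\le\sum_i\E\bigl[S_i^2-(\E_iS_{i+1})^2\bigr]\\
&\le2\|Z_T\|_\infty\sum_i\E[S_i-\E_iS_{i+1}]=2\|Z_T\|_\infty S_0 .
\end{aligned}
\end{equation}
Consider the nonnegative $\F_{t_i}$-measurable variable
\[
c_i:=\int_0^{t_i}(l+d/\lambda)\dd s+v_\lambda(t_{i+1},x_i)+\E_iS_{i+1}.
\]
The Lipschitz bound on $v_\lambda$ gives
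\begin{equation}\label{ci}
|X_{i+1}-K\wedge c_i|\le C\Bigl(1\wedge\frac{h+|x_{i+1}-x_i|}{\lambda}\Bigr)+|S_{i+1}-\E_iS_{i+1}| .
\end{equation}

The conditional probability that $N$ has an atom with $\rho>\lambda$ in $(t_i,t_{i+1}]$ is at most $h\pi(\rho>\lambda)$. Off this event, $x_{i+1}-x_i$ is the sum of two terms. The first is the drift together with the compensator of those jumps, and is bounded by $C_\lambda h$. The second is a martingale increment with conditional second moment at most $L^2h(\kappa+\int_{\rho\le\lambda}\rho^2\dd\pi)$. Hence the first term on the right of \eqref{ci} has conditional second moment at most $C_0^2\Psi(\lambda)h+C_\lambda h^2$, after enlarging $C_\lambda$. Therefore
\[
h^{-1/2}\sd_i(X_{i+1})\le\bigl(C_0^2\Psi(\lambda)+C_\lambda h\bigr)^{1/2}+h^{-1/2}\sd_i(S_{i+1}).
\]
By Lemma \ref{Ltech}, the left side, viewed as a step process, tends to $|\gamma|$ in $L^2$. We conclude by \eqref{varS}, letting $n\to\infty$.
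\end{proof}

\subsection{Absence of the Gap}

\begin{theorem}\label{Tnogap}
Let Assumptions \ref{A1} and \ref{A2} hold and let $(t,a)$ be regular. Take an optimal feasible control $u^*$ and write $\tilde J(u^*)=V+I_T(\gamma^*)$.
\begin{enumerate}
\item[(i)] If $\kappa=0$ and $\pi(E)<\infty$, or if $\Delta(\lambda)=0$ for some $\lambda$, then $\gamma^*$ is bounded and $V_\infty=V$.
\item[(ii)] If $2<q<\infty$ and
\begin{equation}\label{series}
\sum_{j\ge0}\Delta(2^{-j})\,\Psi(2^{-j})^{q/2-1}<\infty,
\end{equation}
then $\gamma^*\in L^q$ and $V_q=V$.
\item[(iii)] If the noise has index $p$ and $W$ has growth exponent $\vartheta$, then $V_q=V$ for $2\le q<2+2\vartheta/p$.
\end{enumerate}
\end{theorem}

\begin{proof}
Taking expectations in \eqref{Vq} gives $V_q\ge V$, with equality if $\gamma^*\in L^q$. For the control $u^*$ we have $Z_T=\tilde J(u^*)\le K$. So \eqref{DM} holds with $\gamma=\gamma^*$ and $A=0$, for every $\lambda\in(0,1]$. Proposition \ref{Pkey} yields
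\begin{equation}\label{tail}
\E\int_0^T\Bigl[\bigl(|\gamma^*_s|-C_0\Psi(\lambda)^{1/2}\bigr)^+\Bigr]^2\dd s\le2K\Delta(\lambda).
\end{equation}
At a regular point $\Delta(\lambda)\downarrow0$, and (i) follows.

For (ii) we may now assume that $m_j:=2C_0\Psi(2^{-j})^{1/2}$ tends to infinity. We have $m_{j+1}\le2m_j$. On $\{m_j<|\gamma^*|\le m_{j+1}\}$,
\[
|\gamma^*|^q\le4(2m_j)^{q-2}(|\gamma^*|-m_j/2)^2 .
\]
Summing over $j$ and using \eqref{tail} proves (ii). Part (iii) follows from (ii) and Lemma \ref{LW}(iii).
\end{proof}

\section{The Lavrentiev Gap}\label{S4}

We first record how a lower bound on $Y$ after a jump forces $\beta$ to be large.

\begin{lemma}\label{Lforce}
Let $(E_s)$ be a predictable family of subsets of $E$. Suppose that, almost surely, $Y_s\ge1$ at every atom $(s,e)$ of $N$ with $e\in E_s$. Then
\[
|\gamma_s|\ge(1-Y_s)^+\,\pi(E_s)^{1/2}\qquad\mathrm{d}s\otimes\PP\text{-a.e.}
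\]
\end{lemma}

\begin{proof}
The predictable set $\{e\in E_s,\ Y_{s-}+\beta_s(e)<1\}$ almost surely contains no atom of $N$. By the compensation formula it is null for $\mathrm{d}s\otimes\pi\otimes\PP$. Finally, $Y_{s-}=Y_s$ for almost every $s$.
\end{proof}

\subsection{A Linear System on a Junction}
Let $E=(0,1]$, $\kappa=0$ and $0<\int e\,\pi(\mathrm{d}e)<\infty$. Put
\[
\bar\pi(z):=\pi((z,\infty)),\qquad\Pi(z):=\int_0^z\bar\pi(y)\dd y=\int(e\wedge z)\,\pi(\mathrm{d}e).
\]
Let $\Lambda_s$ be the sum of the marks of $N$ up to time $s$. Take $T=1$, $U=\{0,1\}$ and
\begin{equation}\label{junction}
\begin{gathered}
\dd x^1_s=-(1-u_s)(\mathrm{d}s+\mathrm{d}\Lambda_s),\qquad\dd x^2_s=u_s\dd s,\\
\Gamma=\{x^1x^2=0\},\qquad d=\min\{|x^1|,|x^2|,1\},\qquad l=1-u,\qquad m=0 .
\end{gathered}
\end{equation}
Assumptions \ref{A1} and \ref{A2} hold. The state moves along the horizontal axis at unit cost. It can turn onto the vertical axis, which is free of cost, only if it does not jump over the origin.

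For a nondecreasing $\Phi:[0,\infty)\to[0,\infty)$, define $V_\Phi$ as in \eqref{Vq}, with the requirement that $\gamma\in L^2$ and $\E\int\Phi(|\gamma_s|)\dd s<\infty$.

\begin{theorem}\label{Tjunction}
Consider \eqref{junction} with $t=0$ and $a=(a_1,0)$, where $0<a_1<1$.
\begin{enumerate}
\item[(i)] The point is regular, $V\le a_1+\Pi(a_1)$, and $\Delta(\lambda)\le2\lambda+2\Pi(\lambda)$ on $(0,1]$.
\item[(ii)] If $\int_0^1\Phi(c\,\bar\pi(z)^{1/2})\dd z=\infty$ for every $c>0$, then $V_\Phi=1$.
\item[(iii)] For $q\in[2,\infty]$, we have $V_q=V$ if $\bar\pi^{1/2}\in L^q(0,1)$, and $V_q=1$ otherwise.
\end{enumerate}
The values $V$, $V_q$ and $V_\Phi$ do not change if $U$ is replaced by $[0,1]$.
\end{theorem}

\begin{proof}
Let $\xi_s:=a_1-s-\Lambda_s$, $\tau:=\inf\{s\mid\xi_s\le0\}\le a_1$ and $H:=\{\xi_\tau=0\}$. The occupation measure of $\xi$ is Lebesgue measure on its range. The compensation formula therefore gives, for $z>0$ and $y\in\R$,
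\begin{align}
\PP\bigl(\xi\text{ jumps from }[0,z]\text{ into }(-\infty,0)\bigr)&\le\Pi(z),\label{under}\\
\PP\bigl(\xi\text{ jumps from }[y,\infty)\text{ into }[y-z,y)\bigr)&\le\int_0^\infty\!\bigl(\bar\pi(w)-\bar\pi(w+z)\bigr)\dd w=\Pi(z).\label{over}
\end{align}
In particular $\PP(H^c)\le\Pi(a_1)$. A jump lands exactly at $0$ with probability at most $\int\pi(\{w\})\dd w=0$. So, almost surely on $H$, the measure $N$ has no atom at time $\tau$.

\emph{Step 1: feasible controls.} Let $u$ be feasible with values in $[0,1]$, and let $\tau':=1\wedge\inf\{s\mid x^2_s>0\}$. Then $\int_0^{\tau'}u\dd s=0$. By compensation, $x^1=\xi$ on $[0,\tau']$. If $\tau'<1$, feasibility and right-continuity give $x^1_{\tau'}=0$, so $H$ occurs and $\tau'=\tau$. Consequently
\begin{equation}\label{mincost}
\tilde J(u)\ge\tau\one_H+\one_{H^c},
\end{equation}
with equality for $u^*_s=\one_H\one_{\{s>\tau\}}$. Thus $u^*$ is optimal and $V\le a_1+\Pi(a_1)$. Since $u^*$ minimizes the cost pathwise, the last assertion of the theorem follows as well.

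\emph{Step 2: the penalized value.} Let $u$ take values in $\{0,1\}$. Until $x^2$ reaches $\lambda$, the integral of $u$ is at most $\lambda$. Afterwards $d/\lambda\ge1$ wherever $|x^1|\ge\lambda$. Hence
\[
\tilde J(u)+\frac1\lambda\int_0^1d(x_s)\dd s\ge\int_0^1\one_{\{|x^1_s|\ge\lambda\}}\dd s-\lambda .
\]
Extend the noise beyond time $1$, with $u=0$ there, and put $A_s:=\int_0^s(1-u)\dd s'\le s$. If $\psi$ is the Laplace exponent of $\Lambda$ and $\theta>0$, then $\exp(-\theta\int(1-u)\dd\Lambda+\psi(\theta)A)$ is a local martingale. Optional stopping at the inverse of $A$ shows that $x^1_s=\xi'_{A_s}$, where $\xi'$ has the law of $\xi$. Therefore
\[
v_\lambda\ge\E[\tau_\lambda\wedge1]-\lambda,\qquad\tau_\lambda:=\inf\{s\mid|\xi_s|<\lambda\}.
\]
We compare this with \eqref{mincost}. On $H$ we have $\tau-\tau_\lambda\le\lambda$. On $H^c\cap\{\tau_\lambda<\infty\}$, the jump across $0$ starts in $[0,\lambda]$ or ends in $[-\lambda,0)$. By \eqref{under} and \eqref{over}, this event has probability at most $2\Pi(\lambda)$. So $\Delta(\lambda)\le2\lambda+2\Pi(\lambda)$, and (i) follows from Lemma \ref{LW}(ii).

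\emph{Step 3: the gap.} The choice $b=1$, $\gamma=0$ shows that $V_\Phi,V_q\le1$. Conversely, let $u$ be feasible and $Y_1\ge\tilde J(u)$. By \eqref{mincost}, $Y_\tau\ge1$ on $H^c$. Apply Lemma \ref{Lforce} with $E_s=\{e\mid 0\le\xi_{s-}<e\}$. It gives
\begin{equation}\label{forced}
|\gamma_s|\ge(1-Y_s)^+\,\bar\pi(\xi_s)^{1/2}\quad\text{for a.e. }s<\tau .
\end{equation}

Fix $c>0$ and let $g(z):=\Phi(c\bar\pi(z)^{1/2})$. We claim that $\int_0^\tau g(\xi_s)\dd s=\infty$ almost surely on $H$. The argument is that of Jeulin's lemma \cite{Jeulin}. By \eqref{over} with $y=z$, the probability that $H$ occurs and $\xi$ misses $z\in(0,a_1)$ is at most $\Pi(z)$. For $F:=H\cap\{\int_0^\tau g(\xi_s)\dd s\le n\}$ we obtain
\[
n\ge\int_0^{a_1}g(z)\,\PP(F,\ \xi\text{ visits }z)\dd z\ge\int_0^{a_1}g(z)\bigl(\PP(F)-\Pi(z)\bigr)^+\dd z .
\]
Since $\Pi(0+)=0$ and $g$ is not integrable at $0$, we get $\PP(F)=0$. This proves the claim.

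Use the claim for all rational $c$. If $\int\Phi(|\gamma_s|)\dd s<\infty$ almost surely, \eqref{forced} then forces $Y_\tau=Y_{\tau-}\ge1$ on $H$. Hence $b=\E[Y_\tau]\ge1$, which proves (ii). If $\gamma$ is bounded and $\pi(E)=\infty$, the same conclusion follows directly from \eqref{forced}. This proves the second half of (iii).

\emph{Step 4: absence of the gap.} The case $q=2$ is immediate, and the case $q=\infty$ is Theorem \ref{Tnogap}(i). Let $2<q<\infty$. We have $\Psi(z)\le\Pi(z)/z$, and $\Pi(z)/z$ is nonincreasing. By (i), the series \eqref{series} is at most
\[
C\int_0^1\bigl(1+\Pi(z)/z\bigr)^{q/2}\dd z .
\]
By Hardy's inequality this is finite if $\bar\pi\in L^{q/2}(0,1)$. Theorem \ref{Tnogap}(ii) now applies.
\end{proof}

\begin{corollary}
Consider \eqref{junction}, with $a_1$ so small that $a_1+\Pi(a_1)<1$.
\begin{enumerate}
\item[(i)] If $\pi(\mathrm{d}e)=e^{-1-p}\dd e$ with $0<p<1$, then $V_q=V$ if and only if $q<2/p$.
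\item[(ii)] For every $\Phi$ with $\Phi(z)/z^2\to\infty$, there is a measure $\pi$ for which $V<V_\Phi=1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) follows from Theorem \ref{Tjunction}(iii). For (ii), choose $n_k\ge1$ with $\Phi(n_k^{1/2}/k)\ge4^kn_k$, and let $\pi$ be the sum of the point masses $n_k$ at $2^{-k}/n_k$, $k\ge1$. Then $\int e\dd\pi=1$, and $\int_0^1\Phi(c\bar\pi^{1/2})\ge2^k$ for every $k\ge1/c$.
\end{proof}

\subsection{Test Problems}\label{Stest}
The remaining examples share one structure. Let $T=2$. Let $\xi$ solve an uncontrolled equation of the form \eqref{sde}, satisfying our assumptions, with $\xi_0=0$ and coefficients that vanish for $s\ge1$. Given a Lipschitz function $G$ with values in $[0,1]$ and a constant $R\ge1$, put $\Theta:=G(\xi_1)$. We append a coordinate $\zeta$ with $\zeta_0=0$, and set
\begin{gather*}
\dd\zeta_s=6(s-1)^+(1-u_s)G(\xi_s)\dd s,\qquad U=[0,1],\qquad\Gamma=\{\zeta\le0\},\\
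l=6R(s-1)^+(2-s)u,\qquad m=0,\qquad d=\zeta^+\wedge3 .
\end{gather*}

\begin{lemma}\label{Ltest}
The point $(0,0)$ is regular. A control is feasible if and only if $\tilde J=R$ on $\{\Theta>0\}$. Moreover $V=R\,\PP(\Theta>0)$, $V_\infty\le R$, and
\[
\Delta(\lambda)\le R\,\PP(0<\Theta<R\lambda).
\]
For all $(u,\gamma)$, the expectation in \eqref{W} is at least $R^{-1}\E[\Theta(R-Y_2)^+]$.
\end{lemma}

\begin{proof}
We have $0\le\zeta\le3$ and $\int_1^26(s-1)(2-s)\dd s=1$. Hence $0\le\tilde J\le R$ and
\[
\int_0^2d(x_s)\dd s=\Theta(1-\tilde J/R).
\]
Every $\F_1$-measurable variable with values in $[0,R]$ is the cost of some control. This gives the claims on feasibility, $V$ and $V_\infty$, and also $v_\lambda=\E[R\wedge(\Theta/\lambda)]$. For the last claim, multiply $(R-Y_2)^+\le(R-\tilde J)+(\tilde J-Y_2)^+$ by $\Theta/R\le1$.
\end{proof}

\begin{remark}
For initial states in $\Gamma$, the functional in Lemma \ref{LW}(i) is convex and continuous in $u\in L^2$. By weak compactness, the infimum in \eqref{W} is attained there for every $b$.
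\end{remark}

We will use the following choice of $\xi$ twice. It exposes the system to noise during short windows. For $k\ge1$, let $s_k:=2^{-k}$, and take parameters $h_k\in(0,s_k/2]$, $z_k\in(0,1]$ and $\varepsilon_k>0$. Let $w_k$ be the tent function of height $1$ on $[s_k,s_k+h_k]$. Let $\varphi_k$ be the tent function of height $2^{-k}$ on $[3s_k/2,2s_k]$. With $\mathbf e_1$ the first unit vector, set
\[
g^k_s:=w_k(s)\Bigl(\frac{\kappa}{z_k}\mathbf e_1,\ 1\wedge\frac{\rho}{z_k}\Bigr),\qquad
\delta_k:=2^{-k}z_k,\qquad\Xi_k:=I_1(g^k).
\]
The variables $\Xi_k$ are independent and centered, and
\begin{equation}\label{nu}
\nu_k:=\E[\Xi_k^2]=\frac{h_k\Psi(z_k)}3,\qquad\int|g^k_s|\dd s=\frac{3\nu_k}{2\Psi(z_k)^{1/2}} .
\end{equation}
Define $\xi=(\xi^1,\xi^2)$ and $G$ by
\begin{equation}\label{window}
\begin{gathered}
\xi^1:=\sum_k\delta_kI(g^k),\qquad G(\xi):=1\wedge(\xi^2)^+,\\
\dd\xi^2_s=\sum_k\varphi_k(s)\bigl[1\wedge(|\xi^1_s|-\varepsilon_k)^+\bigr]\dd s .
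\end{gathered}
\end{equation}
The factors $2^{-k}$ make the coefficients continuous at $s=0$, and Assumptions \ref{A1} and \ref{A2} hold. After the $k$th window, $\xi^1$ equals $X_k:=\sum_{j\ge k}\delta_j\Xi_j$ until time $2s_k$. Therefore
\begin{equation}\label{Theta}
\Theta=\sum_k4^{-k-1}\bigl[1\wedge(|X_k|-\varepsilon_k)^+\bigr].
\end{equation}

\subsection{Sharpness of the Exponent}

\begin{theorem}\label{Tsharp}
In each of the following cases there is a problem that satisfies Assumptions \ref{A1} and \ref{A2} and has a regular point with the stated properties.
\begin{enumerate}
\item[(i)] Let $0<p<2$ and $\vartheta>0$. The noise has index $p$, $W$ has growth exponent $\vartheta$, and $V<V_q=1$ for all $q\ge2+2\vartheta/p$.
\item[(ii)] Let $\kappa=1$, $\pi=0$ and $0\le\vartheta\le1$. We have $V\le1/15$ and $V_q=1$ for all $q>2+\vartheta$. If $\vartheta>0$, then $W$ has growth exponent $\vartheta$.
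\end{enumerate}
\end{theorem}

\begin{proof}
We use test problems with $R=1$. Since $V_q$ is nondecreasing in $q$, it suffices to treat finite $q$.

(i) Take an integer $j\ge\vartheta$. Let $E$ be the punctured unit ball of $\R^j$ and $\pi(\mathrm{d}e)=|e|^{-j-p}\dd e$, with $\kappa=0$. This noise has index $p$. Put $\ell:=p+\vartheta$, $G(\xi):=1\wedge|\xi|$ and
\[
\dd\xi_s=\int_E\frac{e}{|e|}\bigl[(|e|^\ell-s)^+\bigr]^{1/\ell}\tilde N(\mathrm{d}e,\mathrm{d}s).
\]
The compensator vanishes by symmetry. So $\xi_1$ is compound Poisson, with a finite rotation-invariant jump measure $\mu$ given by
\[
\mu(0<|y|\le z)=\int(|e|\wedge z)^\ell\,\pi(\mathrm{d}e).
\]
The derivative in $z$ is $\ell z^{\ell-1}\pi(|e|>z)\le Cz^{\vartheta-1}$. Hence $\mu$ has a density bounded by $C|y|^{\vartheta-j}$, and every ball of radius $\lambda$ has mass at most $C\lambda^\vartheta$. It follows that $\Delta(\lambda)\le\PP(0<|\xi_1|<\lambda)\le C\lambda^\vartheta$ on $(0,1]$. Also, up to a null set, $\Theta>0$ exactly when $\xi$ jumps. In particular $V<1$.

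Let $u$ be feasible and $Y_2\ge\tilde J(u)$. Then $Y\ge1$ from the first jump of $\xi$ onwards. Lemma \ref{Lforce} gives
\[
|\gamma_s|\ge(1-Y_s)^+\pi(|e|>s^{1/\ell})^{1/2}.
\]
If $b<1$, right-continuity of $Y$ at $0$ yields $|\gamma_s|\ge cs^{-p/(2\ell)}$ for almost every small $s$. So $\gamma\notin L^q$ when $q\ge2\ell/p$.

(ii) Use \eqref{window} with $z_k=1$ and $h_k=4^{-k^2}$. Then $X_k$ is Gaussian with variance
\[
\varsigma_k^2=\tfrac134^{-k}h_k\bigl(1+O(16^{-k})\bigr),
\]
where the leading term is the variance of $\delta_k\Xi_k$. Choose $\varepsilon_k$ so that
\[
\PP(|X_k|>\varepsilon_k)=\varrho_k:=16^{-k}h_k^{\vartheta/2}.
\]
Then $V\le\sum\varrho_k\le1/15$ and $\varepsilon_k/\varsigma_k=O(k)$. The hazard rate of the standard normal law at $y\ge0$ is at most $1+y$. This has two consequences. First, $\PP(|\delta_k\Xi_k|>\varepsilon_k)\ge\varrho_k/2$ for large $k$. Second, by \eqref{Theta},
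\[
\PP(0<\Theta<\lambda)\le\sum_k\varrho_k\Bigl(1\wedge\frac{Ck4^k\lambda}{\varsigma_k}\Bigr)
\le C\lambda^\vartheta\sum_k16^{-k}(k8^k)^\vartheta\le C\lambda^\vartheta .
\]
This gives the growth exponent.

Let $u$ be feasible, $Y_2\ge\tilde J(u)$ and $\alpha\in L^q$. Then $Y_{s_k+h_k}\ge1$ on $\{|X_k|>\varepsilon_k\}$. Shifting a centered Gaussian variable only increases its probability of leaving a symmetric interval. So for large $k$ this event has conditional probability at least $\varrho_k/2$ given $\F_{s_k}$. The inequalities of Jensen, Burkholder--Davis--Gundy and H\"older give
\[
\frac{\varrho_k}2\bigl[(1-b)^+\bigr]^q\le\E|Y_{s_k+h_k}-Y_{s_k}|^q\le Ch_k^{q/2-1}\,\E\int_0^2|\alpha_s|^q\dd s .
\]
For $q>2+\vartheta$ we have $h_k^{q/2-1}/\varrho_k\to0$. Hence $b\ge1$.
\end{proof}

\section{Bounded Controls and Level Sets with Tolerance}\label{S5}

Recall that $W_M$ is the infimum in \eqref{W} over controls with $|\gamma|\le M$. A \emph{tolerance} is a function $\eta\ge0$ with $\eta(M)\to0$ as $M\to\infty$. Put
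\[
V^{M,\eta}(t,a):=\inf\{b\ge0\mid W_M(t,a,b)\le\eta(M)\}.
\]

\begin{theorem}\label{Ttol}
Fix $\kappa\in\{0,1\}$, a L\'evy measure $\pi$ and a tolerance $\eta$. Consider all problems that satisfy Assumptions \ref{A1} and \ref{A2} with this $(\kappa,\pi)$ and some $L$. The following are equivalent:
\begin{enumerate}
\item[(a)] $\omega(cM)=O(\eta(M))$ for every $c>0$;
\item[(b)] $V^{M,\eta}(t,a)\to\underline V(t,a)$ for every problem and every $(t,a)$;
\item[(c)] $V^{M,\eta}(t,a)\to V(t,a)$ for every problem and every regular $(t,a)$.
\end{enumerate}
\end{theorem}

Section \ref{S6} contains the proof. Computing $\omega$ gives the following cases.

\begin{corollary}
Statements (b) and (c) hold
\begin{enumerate}
\item[(i)] for $\kappa=1$ and any $\pi$, if and only if $\liminf M\eta(M)>0$;
\item[(ii)] for $\kappa=0$ and $\pi(|e|>z)\asymp z^{-p}$ as $z\downarrow0$, where $0<p<2$, if and only if $\liminf M^{2/p}\eta(M)>0$;
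\item[(iii)] for $\kappa=0$ and $\pi(\mathrm{d}e)=\mathrm{d}e/e$ on $(0,1]$, if and only if $\log(1/\eta(M))=o(M^2)$;
\item[(iv)] for $\eta=0$, if and only if $\kappa=0$ and $\pi(E)<\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
For small $z$, we have $\Psi(z)\asymp z^{-2}$ in (i), $\Psi(z)\asymp z^{-p}$ in (ii), and $\Psi(z)=\frac12+\log(1/z)$ in (iii). Finally, $\omega$ vanishes for large $M$ exactly when $\Psi$ is bounded.
\end{proof}

\subsection*{Concluding Remarks}
Square integrability of the additional controls is the most that the backward reachability approach allows in general. Higher integrability follows from the growth of $W$ near its zero-level set (Theorem \ref{Tnogap}), and bounded controls can be used with the tolerance of Theorem \ref{Ttol}.

Two questions remain. For purely Brownian noise, we have not settled the endpoint $q=2+\vartheta$, or sharpness for $\vartheta>1$. Also, the necessity of (a) is shown at one initial point, with coefficients that are only continuous in time. A smaller tolerance may suffice for smooth autonomous data.

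\section{Proof of Theorem \ref{Ttol}}\label{S6}

Clearly (b) implies (c). We prove the other two implications.

\subsection{An Upper Bound for $W_M$}

\begin{lemma}\label{Lupper}
If $\lambda\in(0,1]$, $M\ge C_0\Psi(\lambda)^{1/2}$ and $b\ge v_\lambda$, then
\[
W_M(t,a,b)\le2\lambda(v_\lambda-v_{2\lambda}).
\]
\end{lemma}

\begin{proof}
Take $u$ with $J(u)+D(u)/\lambda\le v_\lambda+\varepsilon$. Since $J(u)+D(u)/(2\lambda)\ge v_{2\lambda}$, we have
\[
D(u)\le2\lambda(v_\lambda-v_{2\lambda}+\varepsilon).
\]
Let $\gamma$ be as in \eqref{DM}, and let $\gamma'$ be its radial projection onto the ball of radius $M$. Then
\[
\tilde J(u)\le X_T\le v_\lambda+\varepsilon+I_T(\gamma).
\]
By Proposition \ref{Pkey}, $\E|I_T(\gamma-\gamma')|^2\le2(K+LT/\lambda)\varepsilon$. Hence
\[
\E\bigl[(\tilde J(u)-b-I_T(\gamma'))^+\bigr]\le\varepsilon+\bigl(2(K+LT/\lambda)\varepsilon\bigr)^{1/2}.
\]
We use the controls $(u,\gamma')$ and let $\varepsilon\downarrow0$.
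\end{proof}

\subsection{Proof that (a) implies (b)}
Let $0\le b<\underline V$. For $b'\le b$ we have $W_M(t,a,b')\ge W(t,a,b)>0$. Since $\eta(M)\to0$, it follows that $\liminf V^{M,\eta}\ge\underline V$.

Now suppose $\underline V<\infty$, and put $\lambda_M:=\omega(M/C_0)$. Let $M$ be large. If $\lambda_M=0$, Lemma \ref{Lupper} applies to all $\lambda\in(0,1]$ and gives $W_M(t,a,\underline V)=0$. Otherwise it gives
\[
W_M(t,a,\underline V)\le2\lambda_M(\underline V-v_{2\lambda_M})=o(\lambda_M),
\]
by Lemma \ref{LW}(ii). In view of (a), $W_M(t,a,\underline V)\le\eta(M)$ for large $M$. Thus $V^{M,\eta}\le\underline V$ for large $M$. \qed

\subsection{Proof that (c) implies (a)}
Suppose that (a) fails for some $c>0$. We construct a test problem for which (c) fails.

\subsubsection{Choice of the parameters}
Define numbers that depend on $k$ only:
\[
\nu_k:=2^{-k-4},\qquad p_k:=\tfrac14\exp(-1024/\nu_k),\qquad c_k:=4^{-k-2}\,2^{-k}p_k .
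\]
Since (a) fails, there is an increasing sequence $M_k\to\infty$ such that $cM_k\ge1$ and
\begin{equation}\label{Mk}
z_k:=\omega(cM_k)\in(0,1],\qquad\eta(M_k)<c_kz_k .
\end{equation}
Then $\Psi(z_k)=c^2M_k^2$. Use \eqref{window} with these $z_k$ and with
\[
h_k:=\frac{3\nu_k}{c^2M_k^2}\le\frac{s_k}2,\qquad\varepsilon_k:=\delta_k,\qquad R:=1+\frac{1000}c .
\]
This agrees with \eqref{nu}. The sequence $\delta_k$ decreases, so $\E[X_k^2]\le2^{-k-3}\delta_k^2$. Chebyshev's inequality, \eqref{Theta} and Lemma \ref{Ltest} show that $(0,0)$ is regular and $V\le R/8$.

\subsubsection{A change of measure}
Fix $k$, $b\le R/2$ and controls with $|\gamma|\le M_k$. Put
\[
\hat Y:=Y_{s_k+h_k}-Y_{s_k},\qquad F:=\{|X_k|\ge2\delta_k,\ |\hat Y|\le232/c\}.
\]
We claim that
\begin{equation}\label{claim}
\PP(F\mid\F_{s_k})\ge p_k .
\end{equation}
In the proof of \eqref{claim}, all probabilities and moments are conditional on $\F_{s_k}$.

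Let $y:=\xi^1_{s_k}/\delta_k$, so that $X_k=\delta_k(y+\Xi_k)$. Set $\theta:=32/\nu_k$ if $y\ge-4$, and $\theta:=0$ otherwise. Let $\QQ$ have as its density the stochastic exponential $\mathcal E$ of $I(\theta g^k)$. Since $\mathcal E^2\exp(-\int|\theta g^k|^2)$ is a positive local martingale, the density has second moment at most $\exp(\theta^2\nu_k)\le\exp(1024/\nu_k)$.

By Girsanov's theorem \cite[Chapter III]{JS}, under $\QQ$ the drift of $B$ is the first component of $\theta g^k$. The intensity of $N$ is multiplied by one plus the second component, a factor in $[1,1+\theta]$. Thus $\Xi_k$ has $\QQ$-mean $\theta\nu_k$ and $\QQ$-variance at most $(1+\theta)\nu_k\le33$. Chebyshev's inequality gives
\[
\QQ(|y+\Xi_k|<2)\le
\begin{cases}
\QQ(\Xi_k<6)\le33/26^2&\text{if }y\ge-4,\\
\PP(|\Xi_k|>2)\le\nu_k/4&\text{if }y<-4 .
\end{cases}
\]
Both bounds are less than $1/4$.

Under $\QQ$, the increment $\hat Y$ is the sum of $\theta\int\langle\gamma_s,g^k_s\rangle\dd s$ and a martingale increment. By \eqref{nu}, the first term is at most $48/c$ in absolute value. The second has variance at most $(1+\theta)M_k^2h_k\le99/c^2$. So $\E^{\QQ}|\hat Y|\le58/c$, and $\QQ(|\hat Y|>232/c)\le1/4$.

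It follows that $\QQ(F)\ge1/2$. The Cauchy--Schwarz inequality now gives \eqref{claim}.

\subsubsection{Conclusion}
On $F\in\F_{s_k+h_k}$ we have $\Theta\ge4^{-k-1}\delta_k$, by \eqref{Theta}. We use Jensen's inequality, then \eqref{claim}, and then Jensen's inequality again:
\begin{align*}
R^{-1}\E[\Theta(R-Y_2)^+]
&\ge R^{-1}4^{-k-1}\delta_k\,\E\bigl[\one_F(R-Y_{s_k+h_k})^+\bigr]\\
&\ge R^{-1}4^{-k-1}\delta_k\,p_k\,\E\bigl[(R-Y_{s_k}-232/c)^+\bigr]\\
&\ge R^{-1}4^{-k-1}\delta_k\,p_k\,(R-b-232/c)\ \ge\ c_kz_k .
\end{align*}
By Lemma \ref{Ltest} and \eqref{Mk}, $W_{M_k}(0,0,b)>\eta(M_k)$ for all $b\le R/2$. Therefore $V^{M_k,\eta}(0,0)\ge R/2$ for every $k$, whereas $V(0,0)\le R/8$. So (c) fails. \qed

\appendix

\section{Proof of Lemma \ref{Ldpp}}\label{AppA}
Solutions of \eqref{sde} with the same control and initial states $a,a'$ satisfy $\E\sup|x-x'|^2\le C|a-a'|^2$ \cite[Lemma 2.1]{Moon}. So $J+D/\lambda$ is $C/\lambda$-Lipschitz in the initial state, uniformly in the control. The same then holds for $v_\lambda$.

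Fix $s<s'$ and $\varepsilon>0$. Partition the state space into countably many Borel sets of small diameter. By the uniform Lipschitz bound, each set has a control starting at $s'$ that is $\varepsilon$-optimal throughout the set. Follow an arbitrary control from $(s,y)$ until $s'$, and then switch to the control of the set containing $x_{s'}$. Letting $\varepsilon\downarrow0$ gives
\[
v_\lambda(s,y)\le\E\Bigl[\int_s^{s'}(l+d/\lambda)\dd s''+v_\lambda(s',x_{s'})\Bigr].
\]
Given the noise up to time $s$, the continuation of $u$ is a control for the initial point $(s,x_s)$. The inequality therefore yields $Z_s\le\E[Z_{s'}\mid\F_s]$. \qed

\section{Technical Lemma}\label{AppB}

\begin{lemma}\label{Ltech}
Let $X=X_0+I(\gamma)-A$, where $\gamma\in L^2$ and $A$ is adapted, continuous and nondecreasing, with $A_0=0$ and $A_T\in L^2$. With the notation of the proof of Proposition \ref{Pkey}, the process equal to $h^{-1/2}\sd_i(X_{i+1})$ on $(t_i,t_{i+1}]$ converges to $|\gamma|$ in $L^2(\mathrm{d}s\otimes\PP)$.
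\end{lemma}

\begin{proof}
By dominated convergence,
\[
\sum_i\E(A_{i+1}-A_i)^2\le\E\bigl[A_T\max_i(A_{i+1}-A_i)\bigr]\to0 .
\]
Since $\sd_i$ is a seminorm, we may assume $A=0$. The square of the step process is then $h^{-1}\E_i\int_{t_i}^{t_{i+1}}|\gamma_s|^2\dd s$. This is the conditional expectation of $|\gamma|^2$, under $T^{-1}\mathrm{d}s\otimes\PP$, given the sets $(t_i,t_{i+1}]\times F$ with $F\in\F_{t_i}$. These $\sigma$-fields increase to the predictable one, so the square converges to $|\gamma|^2$ in $L^1$. We conclude by $|\sqrt y-\sqrt z|^2\le|y-z|$.
\end{proof}

\section{The Error $W_M-W$ Away from the Zero-Level Set}\label{AppC}
The following deterministic system satisfies our assumptions for every $(\kappa,\pi)$. It shows that the error $W_M-W$ can be much larger than the tolerance of Theorem \ref{Ttol}. Let $T=1$, $U=[0,1]$, $\Gamma=(-\infty,0]$ and
\[
\dd x_s=u_s\dd s,\qquad l=1-u,\qquad m=2(x\wedge(1-x))^+,\qquad d=1\wedge x^+ .
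\]

\begin{proposition}
For $M\ge1$, we have $(W_M-W)(0,0,\tfrac12)\ge1/(512M^2)$.
\end{proposition}

\begin{proof}
After a short time, choose $u\equiv0$ or $u\equiv1$ according to the sign of a component of $B$. By Lemma \ref{LW}(i), this gives $W\le1/4$.

Now let $|\gamma|\le M$, and write the expectation in \eqref{W} as $1/4+\epsilon$. Put $\varrho:=x_1\wedge(1-x_1)$ and $F:=\{x_1\le1/2\}$. Since $\int_0^1x_s\dd s\ge x_1^2/2$, we have
\[
\tfrac12\tilde J+\int_0^1d(x_s)\dd s\ge\tfrac12(1+\varrho).
\]
The identity $y^+=(y+|y|)/2$ then gives $\E|\tilde J-Y_1|+\E\varrho\le2\epsilon$. As $|\tilde J-\one_F|\le3\varrho$, it follows that $\E|\one_F-Y_1|\le6\epsilon$.

Let $h:=(8M)^{-2}$ and $P:=\PP(F\mid\F_h)$. Then $\E|P-\tfrac12|\le6\epsilon+\tfrac18$. Also $\varrho\ge x_h\one_F+(h-x_h)\one_{F^c}$. Hence
\[
2\epsilon\ge\E\varrho\ge h\,\E[P\wedge(1-P)]\ge h\bigl(\tfrac38-6\epsilon\bigr),
\]
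and so $\epsilon\ge h/8$.
\end{proof}

\end{document}
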